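# Conservation laws and drift in formation control of manipulator end-effectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient formation controllers for point agents keep the centroid fixed, even when the prescribed distances vary in time, provided that neighbors agree on them. We determine what remains of this conservation law for end-effectors coupled by virtual springs and damped at the joints. We consider three or more fixed-base revolute arms, each with distinct consecutive axes and with its end-effector off the last axis. For any positive gains, arbitrarily small agreed variations of the prescribed shape can carry the team along any path of regular desired configurations and leave it exactly at the endpoint. The only exception is distance-based control with a common base axis, for which we give the conserved quantity. Outside this case, the drift persists under integral action, for large damping and small kinematic errors. The proof also shows that pseudoinverse position control of such an arm has no invariant surface.

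## I. Introduction

This paper asks where a formation of manipulator end-effectors can move while its shape is being maintained. Wu, Jayawardhana, Garcia de Marina and Xu [1] stabilize the shape using virtual springs between the end-effectors and damping at the joints. They remark that the centroid need not be stationary [1, Remark IV.2]. This leaves two possibilities. Some other quantity, such as a nonlinear centroid, might be conserved and hold the formation in place. Otherwise, small shape corrections might accumulate into a large displacement that the formation error does not reveal.

For point agents, formation drift is well understood. When neighbors disagree about a prescribed distance, the formation generically moves [2], and such disagreements can be designed to maneuver it [3]. A recent theory of constant sensor biases shows that offsets shared by the agents of each constraint cause no persistent motion under a gradient law [4]. For time-varying reciprocal interactions, controllability holds on a dense set of configurations with a given centroid [5], and moving the centroid requires nonreciprocal interactions [6]. That cyclic changes of shape can produce net motion is the classical geometric phase of molecules [7] and swimmers [8].

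For manipulators, even the case of one arm is delicate. Pseudoinverse control of a redundant arm need not be repeatable [9]. Shamir and Yomdin [10] related repeatability to integral surfaces and gave a Lie bracket test. Roberts and Maciejewski [11] showed that such stable surfaces are very rare, and pointed out the special role of absolute angles in earlier examples. For arms described by absolute link directions, the motion is confined to orbits of Möbius groups [12]. Our question requires more than nonintegrability. We need the full Lie algebra, at every configuration and for every arm geometry.

Our first main result (Theorem III.2) answers the question for the nominal controller of [1], with three or more nondegenerate revolute arms and regular desired configurations. If the control is distance-based and all base joints share one axis, the sum of the base angles is conserved from rest to rest, and it is the only obstruction to drift. In every other case there is no obstruction. Arbitrarily small reciprocal offsets can translate the formation, rotate it in the distance-based case, and rearrange the postures of redundant arms. No genericity assumption on link lengths, inertias or gains is needed.

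Our second main result (Theorem IV.1) concerns the integral controller of [1]. For teams outside the exceptional case, it has the same drift when the damping is large and the Jacobian error is small.

Section II formulates the problem. Sections III and IV treat the two controllers. Section V discusses the size of the drift and pseudoinverse control, Section VI gives examples, and Section VII concludes.

## II. Preliminaries and Problem Formulation

*Notation.* Let $m\in\{2,3\}$. A *twist* is a vector field $\zeta(x)=Wx+b$ on $\mathbb R^m$ with $W^T=-W$, and $\exp(t\zeta)$ is its flow. The zero set of a nonzero twist is either empty or an *axis*, which is a point if $m=2$ and a line if $m=3$. *Periodic* means $2\pi$-periodic in each joint angle.

For a family $\mathcal F$ of vector fields, $\mathrm{Lie}_q\mathcal F$ is the span at $q$ of its members and their iterated brackets. The family is *bracket generating* at $q$ if this span is the whole tangent space. We use the following standard results. The first two can be found in [13, Ch. 5].

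**Fact II.1** (Hermann–Nagano). If $\mathcal F$ is analytic and $\varphi_t$ is the flow of one of its members, then $D\varphi_t(q)$ maps $\mathrm{Lie}_q\mathcal F$ onto $\mathrm{Lie}_{\varphi_t(q)}\mathcal F$.

**Fact II.2** (Chow–Rashevskii and the orbit theorem). Let $\mathcal F$ be bracket generating on a connected manifold, and let $q^a,q^b$ be any two points. There are flows $\varphi^1,\dots,\varphi^L$ of members of $\mathcal F$ and $\tau^*\in\mathbb R^L$ such that $\tau\mapsto\varphi^L_{\tau_L}\circ\dots\circ\varphi^1_{\tau_1}(q^a)$ takes the value $q^b$ at $\tau^*$ and is a submersion there.

**Fact II.3** ([14]). Let a smooth autonomous system have a $k$-dimensional manifold of equilibria. Suppose that at a point $y^*$ of this manifold all but $k$ eigenvalues of the linearization have negative real part. Then $y^*$ is stable, and solutions starting near it converge to points of the manifold.

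The limit in Fact II.3 depends continuously on the initial state, because the nearby equilibria satisfy the same hypothesis and are therefore stable too.

### A. Manipulator dynamics and kinematics

Consider $N\ge3$ fixed-base serial arms with revolute joints,

$$H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=u_i,\qquad q_i\in\mathbb R^{n_i}, \tag{1}$$

whose end-effector positions are

$$x_i=h_i(q_i)=\exp(q_{i1}\rho_{i1})\cdots\exp(q_{in_i}\rho_{in_i})\,x_i^\circ . \tag{2}$$

Here $\rho_{ij}$ is the unit-rate rotation about the $j$th joint axis at $q_i=0$. Put $J_i=\partial h_i/\partial q_i$. We assume the following.

- **P1.** $H_i$ and $G_i$ are analytic and periodic, $0<H_i\le c_{\max}I$, and $G_i$ is a gradient. Moreover, $H_i$ does not depend on $q_{i1}$.
- **P2.** $C_i$ is formed from the Christoffel symbols of $H_i$. Thus $\dot H_i=C_i+C_i^T$ and $C_i^T\dot q_i=\frac12\nabla_{q_i}(\dot q_i^TH_i\dot q_i)$.
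- **P3.** Consecutive joints have distinct axes, and the end-effector is not on the last axis.

P1 and P2 are the usual properties of rigid revolute arms. P3 is the nondegeneracy condition. It allows parallel and intersecting axes, and excludes only a joint that duplicates its neighbor or never moves the end-effector.

Symbols without the index $i$ denote stacked vectors or block diagonal matrices, and $n=\sum_i n_i$.

### B. Formation graph and regular configurations

The end-effectors are the vertices of a connected undirected graph. For an edge $k=(i,j)$, let $z_k=x_i-x_j$. The edge error is $e_k=z_k-z_k^*$ in displacement-based control and $e_k=\|z_k\|^2-\|z_k^*\|^2$ in distance-based control. Define

$$R=\partial e/\partial x,\qquad A=\partial e/\partial q=RJ.$$

In the displacement-based case, let $\mathfrak s$ be the space of constant twists and let $\mathcal U=\mathbb R^n$. In the distance-based case, let $\mathfrak s$ be the space of all twists, and let $\mathcal U$ be the open set where the $x_i$ affinely span $\mathbb R^m$ and the framework is infinitesimally rigid. In both cases, on $\mathcal U$,

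$$\ker R=\{\mathrm{col}(\zeta(x_1),\dots,\zeta(x_N)):\zeta\in\mathfrak s\}, \tag{3}$$

and $\zeta\in\mathfrak s$ is determined by the values $\zeta(x_i)$. Hence $R$ has constant rank $r=mN-\dim\mathfrak s$.

The set of *regular desired configurations* is

$$\mathcal M=\{q\in\mathcal U: e(q)=0,\ \operatorname{rank}A(q)=r\}.$$

The rank condition holds, in particular, when every $J_i$ has rank $m$. By the constant rank theorem, $\mathcal M$ is a manifold of dimension $n-r$ with tangent space $\ker A$.

### C. The drift problem

We study the controller of [1, Theorem III.1] with an offset $d(t)$ in the prescribed edge values:

$$u=A^Tv-K_D\dot q+G(q),\qquad v=K_P\big(d(t)-e\big). \tag{4}$$

The gains are positive scalars. The offset may be a command or a measurement error. Both ends of an edge use the same offset, so the virtual forces always obey action and reaction.

**Definition II.1.** A continuous path $\gamma:[0,1]\to\mathcal M$ is a *drift path* if the following holds for every $\varepsilon>0$. There is a smooth $d$ with compact support in $(0,\infty)$ such that the solution starting at rest at $\gamma(0)$ satisfies

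$$\|d(t)\|,\quad \|e(t)\|,\quad \|\dot q(t)\|,\quad \operatorname{dist}\big(q(t),\gamma([0,1])\big)\ <\ \varepsilon\qquad(t\ge0) \tag{5}$$

and converges to rest at $\gamma(1)$.

**Problem II.1.** Which paths in $\mathcal M$ are drift paths, and which conservation laws obstruct the drift?

One arrangement is exceptional. We call the team *coaxial* if the control is distance-based and all first joints have the same axis. In that case we orient these joints alike and define $\sigma\in\mathbb R^n$ by $\sigma^Tq=\sum_iq_{i1}$.

## III. Drift under Gradient-Based Control

Under slowly varying forces, (1) and (4) behave like $K_D\dot q=A^Tv$. We compute the Lie algebra of this system, first for one arm and then for the network, and afterwards return to the full dynamics.

### A. A single manipulator

In this subsection we drop the index $i$. For $c\in\mathbb R^m$ and a twist $\zeta$, define

$$X_c=J^T(q)c\quad\text{on }\mathbb R^n,\qquad Y_c^\zeta=c^T\zeta(h(q))\,\partial_s+X_c\quad\text{on }\mathbb R\times\mathbb R^n .$$

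The field $X_c$ is the slow motion of the arm under a tip force $c$. The extra coordinate $s$ accumulates the component of that force along $\zeta$.

**Theorem III.1.** *Consider an arm (2) satisfying P3.*

*(a) The fields $X_c$, $c\in\mathbb R^m$, are bracket generating at every configuration, singular or not.*

*(b) If $\zeta$ is not a multiple of $\rho_1$, the fields $Y_c^\zeta$, $c\in\mathbb R^m$, are bracket generating everywhere.*

*Proof of Theorem III.1:* We use induction on $n$. Part 1 derives (a) from (b) for $n-1$ joints. Parts 2 and 3 derive (b) from (a).

*Part 1.* For $n=1$, (a) holds because $J\neq0$ by P3. For $n>1$, write $h=\exp(q_1\rho_1)\tilde h(q_2,\dots,q_n)$, and let $Q(q_1)$ be the linear part of $\exp(q_1\rho_1)$. Then

$$J=Q(q_1)\,\big[\rho_1(\tilde h)\ \ \tilde J\big].$$

Identifying $s$ with $q_1$, we get $X_c=\tilde Y^{\rho_1}_{Q^Tc}$, where $\tilde Y$ refers to the shorter arm $\tilde h$. The two families differ by an invertible matrix of functions, so their brackets span the same spaces. The shorter arm satisfies P3, and $\rho_1$ is not a multiple of its first twist $\rho_2$. Thus (b) for $\tilde h$ gives (a) for $h$.

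*Part 2.* Assume (a), and suppose that the $Y_c^\zeta$ fail to be bracket generating at some point. The space $L(q)=\mathrm{Lie}_{(s,q)}\{Y^\zeta_c\}$ is periodic and independent of $s$. By (a), it projects onto $\mathbb R^n$.

Any two configurations are joined by flows of the $X_c$, and these lift to flows of the $Y_c^\zeta$. By Fact II.1, $\dim L$ is constant, so it equals $n$ everywhere. Consequently

$$L(q)=\operatorname{span}\{\partial_j+p_j(q)\partial_s: j=1,\dots,n\}$$

for a periodic analytic map $p:\mathbb R^n\to\mathbb R^n$. Since $L$ is involutive and contains the $Y_c^\zeta$,

$$\partial_jp_k=\partial_kp_j,\qquad Jp=\zeta(h). \tag{6}$$

*Part 3.* We show that (6) forces $\zeta$ to be a multiple of $\rho_1$. Place the origin on the first axis, so that $\rho_1(x)=W_1x$, and write $\zeta(x)=Wx+b$. We have $\partial_1h=W_1h$, $\partial_1J=W_1J$ and $\partial_1p=\nabla p_1$. Differentiating the second equation of (6) with respect to $q_1$ gives

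$$J\nabla p_1=\chi(h),\qquad \chi(x)=(WW_1-W_1W)x-W_1b .$$

Note that $\chi$ is a twist.

Follow the gradient flow $\dot q=\nabla p_1$ from any configuration. Since $p_1$ is bounded, $\int_0^\infty\|\dot q\|^2dt<\infty$. Since $J$ is bounded, also $\int_0^\infty\|\dot x\|^2dt<\infty$. On the other hand, $\dot x=\chi(x)$, and an integral curve of a twist has constant speed. This speed must be zero.

Hence $\chi$ vanishes on the image of $h$. By P3 that image contains a circle, so $\chi=0$. For $m\le3$, this means $W=\lambda W_1$ for some $\lambda$, and $W_1b=0$.

Finally, along $\dot q=p(q)$ we have $\frac{d}{dt}b^Th=b^T(\lambda W_1h+b)=\|b\|^2$. As $h$ is bounded, $b=0$. Thus $\zeta=\lambda\rho_1$, which proves (b). Q.E.D.

### B. Manipulators coupled by virtual springs

Let $\mathcal A$ be the family of columns of $A^T$. In the network the tip forces are not free, since they must balance. The next lemma shows that any resulting obstruction comes from one twist shared by all arms. Its proof uses the covector calculus familiar from abnormal extremals [13].

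**Lemma III.1.** *Let $q\in\mathcal U$, and let $p=\mathrm{col}(p_1,\dots,p_N)$ be orthogonal to $\mathrm{Lie}_q\mathcal A$. Then there is $\zeta\in\mathfrak s$ such that, for every $i$, the vector $(-1,p_i)$ is orthogonal to $\mathrm{Lie}_{(s,q_i)}\{Y^\zeta_{i,c}:c\in\mathbb R^m\}$.*

*Proof of Lemma III.1:* A *load on the pair* $\{i,j\}$ is a function $f(q)=\mathrm{col}(f_1,\dots,f_N)$ with $f_j=-f_i$ and all other blocks zero. Here $f_i=x_i-x_j$ in the distance-based case, and $f_i$ is any constant vector in the displacement-based case. The pair need not be an edge.

By (3), $f\perp\ker R$. Since $R$ has constant rank, $f=R^T\lambda(q)$ with $\lambda$ analytic on $\mathcal U$. We may therefore add the fields $Z_f=J^Tf$ to $\mathcal A$ without changing $\mathrm{Lie}_q\mathcal A$.

Let

$$\Lambda=\{(q,p):q\in\mathcal U,\ p\perp\mathrm{Lie}_q\mathcal A\},\qquad F_f(q,p)=p^TZ_f(q).$$

The Hamiltonian flow of $F_f$ is the cotangent lift of the flow of $Z_f$, so it preserves $\Lambda$ by Fact II.1. We write $\{F,F'\}$ for the derivative of $F'$ along the Hamiltonian flow of $F$. Then $\{p^TX,p^TX'\}=p^T[X,X']$.

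For $\zeta\in\mathfrak s$, put

$$P_i^\zeta=J_ip_i-\zeta(x_i),\qquad P^\zeta_{i,c}=c^TP_i^\zeta=(-1,p_i)\cdot Y^\zeta_{i,c}.$$

On $\Lambda$ we have $RJp=0$. By (3), $\Lambda$ is the disjoint union of the sets $\Lambda_\zeta=\{(q,p)\in\Lambda:P_i^\zeta=0\text{ for all }i\}$.

Since $f\perp\ker R$, the identity $F_f=\sum_if_i^TP_i^\zeta$ holds for every fixed $\zeta\in\mathfrak s$. Hence, at a point of $\Lambda_\zeta$,

$$\nabla F_f=\sum_i\nabla P^\zeta_{i,c_i},\qquad\text{with } c_i=f_i(q)\text{ held constant}. \tag{7}$$

*Part 1.* Take loads $f$ on $\{i,j\}$ and $f'$ on $\{i,k\}$, with $j\ne k$. Functions of different arms have zero Poisson bracket. Thus (7) gives, on $\Lambda_\zeta$,

$$0=p^T[Z_f,Z_{f'}]=\{P^\zeta_{i,c},P^\zeta_{i,c'}\},\qquad c=f_i(q),\quad c'=f'_i(q).$$

The right side is an alternating bilinear form in $(c,c')$. In the distance-based case, the vectors $x_i-x_j$ span $\mathbb R^m$. In the displacement-based case, $c$ and $c'$ are arbitrary because $N\ge3$. Therefore

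$$\{P^\zeta_{i,c},P^\zeta_{i,c'}\}=0\quad\text{on }\Lambda_\zeta,\quad\text{for all }i,c,c'. \tag{8}$$

*Part 2.* Along a trajectory of $F_f$ in $\Lambda$, the associated twist $\zeta(t)$ is smooth, since it solves a smooth injective linear system. Differentiating $P_{i,c}^{\zeta(t)}=0$ gives

$$c^T\dot\zeta(x_i)=\{F_f,P^\zeta_{i,c}\}.$$

The right side vanishes for all $i$ and $c$, by (7) and (8). Thus $\dot\zeta=0$, and each $\Lambda_\zeta$ is invariant.

*Part 3.* Suppose that a smooth function $S(q_i,p_i)$ vanishes on $\Lambda_\zeta$. By invariance and (7), $\{P^\zeta_{i,c},S\}=0$ on $\Lambda_\zeta$ for $c=f_i(q)$. These vectors span $\mathbb R^m$, so this holds for every $c$.

By induction, all iterated Poisson brackets of the $P_{i,c}^\zeta$ vanish on $\Lambda_\zeta$. Since the $Y_{i,c}^\zeta$ do not depend on $s$, these functions are the products of $(-1,p_i)$ with the corresponding Lie brackets. Q.E.D.

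**Proposition III.1.** *Assume P3 and let $q\in\mathcal U$. Then $\mathrm{Lie}_q\mathcal A=\mathbb R^n$ if the team is not coaxial, and $\mathrm{Lie}_q\mathcal A=\sigma^\perp$ if it is.*

*Proof of Proposition III.1:* Take $p$ and $\zeta$ as in Lemma III.1. By Theorem III.1(b), $\zeta=\lambda_i\rho_{i1}$ for every $i$. Then $\lambda_iq_{i1}-s$ is constant along all the $Y^\zeta_{i,c}$, so its gradient is also orthogonal to their brackets. Subtracting it from $(-1,p_i)$ and using Theorem III.1(a), we obtain $p_i=\mathrm{col}(\lambda_i,0,\dots,0)$.

If the team is not coaxial, the only element of $\mathfrak s$ that is a multiple of every $\rho_{i1}$ is zero. Hence $p=0$.

If it is coaxial, the $\lambda_i$ are equal and $p$ is a multiple of $\sigma$. Conversely, turning all first joints together preserves all distances. Hence $A\sigma\equiv0$, and $\mathrm{Lie}_q\mathcal A\subset\sigma^\perp$. Q.E.D.

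### C. Closed-loop system

Substituting (4) into (1) gives

$$H\ddot q+C\dot q+K_D\dot q=A^Tv,\qquad v=K_P(d-e). \tag{9}$$

**Theorem III.2.** *Consider $N\geq3$ arms satisfying P1–P3 under the control law (4), with any $K_P,K_D>0$.*

*(a) If the team is not coaxial, every continuous path in $\mathcal M$ is a drift path.*

*(b) If the team is coaxial, then*

$$\sigma^T\big(K_Dq+H(q)\dot q\big) \tag{10}$$

*is conserved for every $d$. In particular, $\sum_iq_{i1}$ is unchanged from rest to rest. Every continuous path in $\mathcal M$ along which $\sum_iq_{i1}$ is constant is a drift path.*

**Remark III.1.** In case (a), a continuous function of the state that is conserved for all small offsets must be constant on the rest states over each component of $\mathcal M$. Thus no weighted or nonlinear centroid exists. This is consistent with the stability of the shape proved in [1], since the shape error stays small throughout the motion.

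We separate out a steering argument that also applies in Section IV. Let $y$ be the closed-loop state, and let $\iota(q)$ be the rest state at $q$, which is an equilibrium when $v=0$. For (9), $\iota(q)=(q,0)$. Consider two conditions.

- **C1.** There is a periodic analytic matrix $B(q)$ with the following property. If $\bar q'=B(\bar q)\nu$ on $[0,1]$, then the response to $v(t)=\mu\nu(\mu t)$ from $\iota(\bar q(0))$ satisfies $y(t)=\iota(\bar q(\mu t))+O(\mu)$ on $[0,1/\mu]$ as $\mu\to0$. The estimate is uniform over uniformly bounded inputs $\nu$.
- **C2.** For $d=0$, all but $\dim\mathcal M$ eigenvalues of the linearization at $\iota(\gamma(1))$ have negative real part.

**Lemma III.2.** *If C1 and C2 hold, and the columns of $B$ are bracket generating at every point of $\gamma$, then $\gamma$ is a drift path.*

The proof is in Appendix A.

*Proof of Theorem III.2:* We verify C1 and C2 and then treat the two cases.

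*Part 1.* By P2,

$$\tfrac{d}{dt}\big(\tfrac12\dot q^TH\dot q\big)=-K_D\|\dot q\|^2+\dot q^TA^Tv .$$

Starting from rest with $v=O(\mu)$, we therefore have $\dot q=O(\mu)$. The variable $z=q+H\dot q/K_D$ satisfies

$$K_D\dot z=A^T(q)v+C^T\dot q=\mu A^T(z)\nu(\mu t)+O(\mu^2). \tag{11}$$

Gronwall's inequality on $[0,1/\mu]$ gives C1 with $B=A^T/K_D$.

*Part 2.* At a point of $\mathcal M$, an eigenvalue $\lambda$ of the linearization satisfies

$$(\lambda^2H+\lambda K_DI+K_PA^TA)w=0$$

for some complex unit vector $w$. Multiplying by $w^*$ gives $\alpha\lambda^2+K_D\lambda+\ell=0$ with $\alpha>0$ and $\ell\ge0$. So either $\lambda=0$ or $\operatorname{Re}\lambda<0$.

The kernel of the linearization is $\ker A\times\{0\}$. A Jordan chain over $w\in\ker A$ would require $K_Dw\in\operatorname{im}A^TA$, which forces $w=0$. Hence zero has algebraic multiplicity $\dim\mathcal M$, and C2 holds.

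*Part 3.* Statement (a) now follows from Proposition III.1 and Lemma III.2.

For a coaxial team, $A\sigma=0$, and $\sigma^TC^T\dot q=0$ by P1 and P2. The first equality in (11) holds for every input, so (10) is conserved.

Let $\Sigma$ be the hyperplane $\sigma^Tq=\sigma^T\gamma(0)$. By Proposition III.1, the columns of $B$ are bracket generating on $\Sigma\cap\mathcal U$. Since $\sigma$ is tangent to $\mathcal M$, the intersection $\mathcal M\cap\Sigma$ is transversal and is a manifold.

Repeat the proof in Appendix A with $\mathcal O\subset\Sigma$ and $\mathcal B\subset\mathcal M\cap\Sigma$. Conservation of (10) ensures that the map $\Theta_\mu$ defined there takes values in $\mathcal M\cap\Sigma$, so the same fixed point argument applies. Q.E.D.

The team can keep wandering even when the offset, the shape error and the joint velocities all tend to zero.

**Corollary III.1.** *In case (a), let the team start at rest in a connected component $\mathcal M_0$ of $\mathcal M$. There is a smooth $d$ with arbitrarily small supremum norm such that $d(t)$, $e(t)$ and $\dot q(t)$ tend to zero, while every point of $\mathcal M_0$ is a limit point of $q(t)$.*

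*Proof of Corollary III.1:* Choose small tolerances $\varepsilon_k\downarrow0$ and a sequence $q^k\in\mathcal M_0$ all of whose tails are dense. Suppose that the offset constructed so far has compact support and makes the solution converge to rest at $\tilde q^k\in\mathcal M_0$.

Theorem III.2 supplies an offset leading from rest at $\tilde q^k$ to $q^{k+1}$ with tolerance $\varepsilon_k$. Apply it after waiting until the state is sufficiently close to $\iota(\tilde q^k)$, and at least within $\varepsilon_k$ of it. By continuous dependence and Fact II.3, the bounds (5) then hold with $2\varepsilon_k$, and the new limit $\tilde q^{k+1}\in\mathcal M_0$ is within $\varepsilon_k$ of $q^{k+1}$. Iterating, with waiting times of at least one, proves the claim. Q.E.D.

## IV. Drift under Integral Action and Parameter Uncertainties

To handle unknown gravity and kinematics, [1, Proposition IV.1] uses an integrator and an approximate Jacobian. With offsets, that controller reads

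$$u=\hat A^Tv-K_D\dot q+K_I\eta,\qquad \dot\eta=-K_I\eta+u,\qquad v=K_P(d-e), \tag{12}$$

where $\hat A=R\,J(q,\hat a)$. As in [1], $J(q,\hat a)$ is linear in the parameter estimate $\hat a$ and equals the true Jacobian at $\hat a=a$. It is analytic and periodic in $q$. The rest states are now $\iota(q)=(q,0,G(q)/K_I)$.

**Theorem IV.1.** *Consider $N\ge3$ arms satisfying P1–P3 that are not coaxial, and a continuous path $\gamma$ in $\mathcal M$. There is $\kappa_0>0$ with the following property. For any gains satisfying*

$$K_P,K_I>0,\qquad K_D\ge\max\{c_{\max}K_I,\ \kappa_0/K_I\},$$

*there is $\delta>0$ such that $\gamma$ is a drift path of (1), (12) whenever $\|\hat a-a\|<\delta$.*

*Proof of Theorem IV.1:* Put $\kappa=K_IK_D$ and $\Gamma=\partial G/\partial q$, which is symmetric. Take $\kappa_0>\sup\|\Gamma\|$. Then $\Psi(q)=q+G(q)/\kappa$ is a diffeomorphism of $\mathbb R^n$. We check the hypotheses of Lemma III.2.

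*Part 1.* With $z=q+\eta/K_D$, the closed loop becomes

$$K_D\dot z=\hat A^Tv,\qquad H\ddot q+C\dot q+K_D\dot q+\kappa\big(\Psi(q)-z\big)=\hat A^Tv .$$

Let $\tilde q=\Psi^{-1}(z)$ and $w=\mathrm{col}(q-\tilde q,\dot q)$. For $v=O(\mu)$ and small $w$,

$$\dot w=M(\tilde q)w+O(\|w\|^2+\mu),\qquad \dot{\tilde q}=O(\mu).$$

Here $M$ is the system matrix of a linear oscillator with inertia $H$, damping $K_DI$ and stiffness $\kappa I+\Gamma>0$. It is Hurwitz and periodic.

Let $S(\tilde q)$ solve $M^TS+SM=-I$. Then

$$\tfrac d{dt}(w^TSw)\le-\|w\|^2+O(\|w\|^3+\mu\|w\|).$$

Since $w(0)=0$, it follows that $w=O(\mu)$. Consequently $\dot{\tilde q}=\mu B(\tilde q)\nu(\mu t)+O(\mu^2)$, where

$$B=K_D^{-1}(I+\Gamma/\kappa)^{-1}\hat A^T .$$

Also $\eta=K_D(z-q)=G(\tilde q)/K_I+O(\mu)$. Gronwall's inequality gives C1.

*Part 2.* First let $\hat a=a$, and put $L=K_PA^TA$. An eigenvector of the linearization has a nonzero position component $w$, which we normalize. For a nonzero eigenvalue $\lambda$,

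$$\big[\lambda^3H+\lambda^2K_DI+\lambda(L+\kappa I+\Gamma)+K_IL\big]w=0 .$$

Multiplying by $w^*$ gives

$$\alpha\lambda^3+K_D\lambda^2+(\ell+g)\lambda+K_I\ell=0,\qquad 0<\alpha\le c_{\max},\quad \ell\ge0,\quad g>0 .$$

If $\ell=0$, the nonzero roots have negative real part. If $\ell>0$, all roots do by the Routh criterion, because $K_D(\ell+g)>\alpha K_I\ell$.

The kernel of the linearization consists of the vectors $(w,0,\Gamma w/K_I)$ with $w\in\ker A$. For such a $w\ne0$, the linear functional $w^T(K_Dq+\eta)$ is conserved by the linearized system, so it vanishes on the range of the system matrix. On the corresponding kernel vector it equals $w^T(\kappa I+\Gamma)w/K_I>0$. Thus the kernel meets the range only in zero, and C2 holds.

For any $\hat a$, the set $\iota(\mathcal M)$ still consists of equilibria. By continuity of the eigenvalues, C2 persists for $\hat a$ near $a$.

*Part 3.* The matrix $K_DB$ depends analytically on $(q,1/\kappa,\hat a)$, and equals $A^T$ at $(1/\kappa,\hat a)=(0,a)$. By Proposition III.1 and compactness, finitely many brackets of the columns of $A^T$ span $\mathbb R^n$ at all points of $\gamma$. The same brackets of the columns of $K_DB$ still span once $\kappa_0$ is large and $\delta$ is small. Lemma III.2 completes the proof. Q.E.D.

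## V. Further Discussion

The drift is at most of second order in the offset, which explains why linearization does not detect it.

**Proposition V.1.** *Consider (9) under P1 and P2. For each $q^a\in\mathcal M$ there are $c,\delta>0$ with the following property. If $\|d\|_{L^2}\le\delta$, the solution starting at rest at $q^a$ converges to rest at some $q^\infty\in\mathcal M$, and*

$$\|q^\infty-q^a\|\le c\,\|d\|_{L^2}^2 .$$

The proof is in Appendix B. A fixed displacement with offsets of amplitude $\varepsilon$ therefore takes a time of order at least $\varepsilon^{-2}$. We do not claim a matching upper bound. Note also that our offsets are computed from a model of the whole team, although they act through the distributed law.

Theorem III.1 has a separate consequence for one redundant arm. Where $J$ has rank $m$, the pseudoinverse $J^\dagger$ has the same image as $J^T$. The trajectories of $\dot q=J^\dagger\dot x$ are then exactly those generated by the fields $X_c$. Since brackets of fields tangent to a submanifold remain tangent to it, Theorem III.1(a) and Fact II.2 give the following.

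**Corollary V.1.** *Consider a revolute arm satisfying P3 under pseudoinverse control of its end-effector position. No nonempty submanifold of positive codimension in the nonsingular set is invariant under all end-effector motions. Any two postures in one component of that set with the same end-effector position are joined by executing a closed end-effector path.*

For this class of arms and tasks, the stable surfaces shown to be rare in [11] therefore never occur.

## VI. Examples

### A. Formations in 2D

For the two-link arm used in [1], the obstruction in (6) can be checked by hand. Every planar twist has the form $\lambda\rho_1+b$ with $b$ constant. Let $t_1=(\cos q_1,\sin q_1)^T$ and $t_2=(-\sin q_1,\cos q_1)^T$. Solving $Jp=\zeta(h)$ gives

$$\partial_1p_2-\partial_2p_1=\frac{b^T\big[l_2(1+\sin^2q_2)\,t_1-(l_1+l_2\cos q_2)\sin q_2\,t_2\big]}{l_1l_2\sin^2q_2}.$$

This vanishes identically only for $b=0$, whatever the link lengths $l_1,l_2$. Four such arms with distinct bases, holding a square braced by a diagonal, have $\dim\mathcal M=3$. By Theorem III.2, the square can drift in both position and orientation.

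The assumption $N\ge3$ cannot be dropped. Take two identical two-link arms related by a half-turn about the origin, so that $h_2=-h_1$, under displacement-based control. Their tip forces are opposite, and so are their Jacobians at equal joint angles. If they start in the same state, they receive equal net torques for every $d$. Hence $x_1+x_2\equiv0$, and the midpoint cannot drift.

### B. Formations in 3D

Four seven-joint arms holding a tetrahedron have $\dim\mathcal M=28-6=22$. Away from singularities, six dimensions describe the placement of the tetrahedron and sixteen describe self-motions of the arms. If P3 holds and the base axes are not all the same line, offsets on the six edges produce drift in all 22 dimensions. Parallel base axes do not prevent this. If the arms turn about one common column, exactly 21 dimensions remain.

## VII. Conclusion

For three or more nondegenerate revolute arms in a regular formation, reciprocal virtual forces do not hold the formation in place. Under the nominal controller, the only obstruction to drift is the conserved quantity of a coaxial team. For other teams, integral action with large damping and small kinematic errors does not remove the drift. Arms with prismatic joints, flat distance-based formations in 3D, and the adaptive Jacobian law of [1] are not covered.

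## Appendix

### A. Proof of Lemma III.2

*Part 1.* Fix $\varepsilon>0$. Choose a connected open neighborhood $\mathcal O$ of the path on which the columns of $B$ are bracket generating, and on which both $\|e\|$ and the distance to the path are less than $\varepsilon/2$.

Apply Fact II.2 in $\mathcal O$ to the points $\gamma(0)$ and $\gamma(1)$. The resulting composition of flows is realized by an input $\nu$ consisting of successive smooth bumps in $(0,1)$, with integrals $\tau_1,\dots,\tau_L$.

A submersion has a local right inverse. We thus obtain a closed coordinate ball $\mathcal B\subset\mathcal M$ centered at $\gamma(1)$ and a continuous family of inputs $\nu_\theta$, $\theta\in\mathcal B$. Each $\nu_\theta$ steers $\bar q'=B(\bar q)\nu_\theta$ from $\gamma(0)$ to $\theta$ within $\mathcal O$.

By C2 and Fact II.3, there is an open neighborhood $\mathcal N$ of $\iota(\gamma(1))$ from which solutions with $d=0$ obey (5) and converge. Write the limit from $y\in\mathcal N$ as $\iota(\pi(y))$. The map $\pi:\mathcal N\to\mathcal M$ is continuous. Shrink $\mathcal B$ so that $\iota(\mathcal B)\subset\mathcal N$. Then $\pi(\iota(\theta))=\theta$ on $\mathcal B$.

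*Part 2.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Extend $\nu_\theta$ by zero. Starting from $\iota(\gamma(0))$, apply

$$v=\mu\nu_\theta(\mu t)-\psi(t-1/\mu)K_Pe(q).$$

The resulting trajectory is also the closed-loop response to the offset

$$d(t)=\big(1-\psi(t-1/\mu)\big)e(q(t))+\mu\nu_\theta(\mu t)/K_P ,$$

which is smooth and has compact support in $(0,\infty)$.

By C1, $y(1/\mu)=\iota(\theta)+O(\mu)$. During the next unit of time, the equations do not depend on $\mu$ after a time shift, and they have $\iota(\theta)$ as an equilibrium. So $y(t)=\iota(\theta)+O(\mu)$ on $[1/\mu,1/\mu+1]$, uniformly in $\theta$. For small $\mu$, we conclude that $y(1/\mu+1)\in\mathcal N$ and that (5) holds for all $t\ge0$.

*Part 3.* The final configuration $\Theta_\mu(\theta)=\pi(y(1/\mu+1))$ is continuous in $\theta$ and tends to $\theta$ uniformly as $\mu\to0$. Use coordinates in which $\mathcal B$ is the unit ball. For small $\mu$, the map $\theta\mapsto\theta-\Theta_\mu(\theta)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Theta_\mu(\theta)$ is the center $\gamma(1)$. Q.E.D.

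### B. Proof of Proposition V.1

Work in a small neighborhood of $q^a$. Let $\pi_0(q)$ be the nearest point of $\mathcal M$, and let $\Pi(q)$ be the orthogonal projector onto $\ker A(q)$. Both are smooth. Since $A$ is injective on the normal spaces of $\mathcal M$, the quantities $\|e\|$, $\|A^Te\|$ and $\|q-\pi_0(q)\|$ are comparable. Since $D\pi_0=\Pi$ on $\mathcal M$, we also have $D\pi_0-\Pi=O(\|e\|)$.

We use a Lyapunov function of the form employed in [1],

$$U=\tfrac12(K_P+\alpha K_D)\|e\|^2+\tfrac12\dot q^TH\dot q+\alpha\,e^TAH\dot q .$$

Along (9),

$$\dot U=-K_D\|\dot q\|^2-\alpha K_P\|A^Te\|^2+\alpha\,O(\|\dot q\|^2)+O\big(\|d\|(\|e\|+\|\dot q\|)\big).$$

For small $\alpha>0$, $U$ is comparable to $\|e\|^2+\|\dot q\|^2$, and $\dot U\le-c_1U+c_2\|d\|^2$ with $c_1,c_2>0$. As $U(0)=0$, both $\sup U$ and $\int U\,dt$ are $O(\|d\|_{L^2}^2)$ while $q$ remains in the neighborhood.

Now put $z=\pi_0(q)+\Pi H\dot q/K_D$. Since $\Pi A^T=0$,

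$$\dot z=(D\pi_0-\Pi)\dot q+O(\|\dot q\|^2)=O(U).$$

Thus $z$ starts at $q^a$ and has total variation $O(\|d\|^2_{L^2})$. Because $q=z+O(\sqrt U)$, the solution never leaves the neighborhood if $\delta$ is small. Finally, $U\to0$ since $d\in L^2$, so $q$ converges to the limit of $z$, which lies in $\mathcal M$. Q.E.D.

## References

[1] H. Wu, B. Jayawardhana, H. Garcia de Marina, and D. Xu, "Distributed formation control for manipulator end-effectors," arXiv:2107.04141, 2021.

[2] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] H. Garcia de Marina, B. Jayawardhana, and M. Cao, "Distributed rotational and translational maneuvering of rigid formations and their applications," *IEEE Trans. Robot.*, vol. 32, 2016.

[4] H. Garcia de Marina, "A geometric theory of inconsistent measurements in distributed formation control," arXiv:2612.32482, 2026.

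[5] X. Chen and R. W. Brockett, "Centralized and decentralized formation control with controllable interaction laws," in *Proc. IEEE Conf. Decision and Control*, 2014.

[6] X. Chen, M.-A. Belabbas, and T. Başar, "Controllability of formations over time-varying graphs," arXiv:1412.6925.

[7] A. Guichardet, "On rotation and vibration motions of molecules," *Ann. Inst. H. Poincaré Phys. Théor.*, vol. 40, 1984.

[8] A. Shapere and F. Wilczek, "Geometry of self-propulsion at low Reynolds number," *J. Fluid Mech.*, vol. 198, 1989.

[9] C. A. Klein and C.-H. Huang, "Review of pseudoinverse control for use with kinematically redundant manipulators," *IEEE Trans. Syst., Man, Cybern.*, vol. 13, 1983.

[10] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[11] R. G. Roberts and A. A. Maciejewski, "Singularities, stable surfaces, and the repeatable behavior of kinematically redundant manipulators," *Int. J. Robot. Res.*, vol. 13, pp. 70–81, 1994.

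[12] J.-C. Hausmann, "Contrôle des bras articulés et transformations de Möbius," *Enseign. Math.*, vol. 51, pp. 87–115, 2005.

[13] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[14] J. Prüss, G. Simonett, and R. Zacher, "On convergence of solutions to equilibria for quasilinear parabolic problems," *J. Differential Equations*, vol. 246, 2009.
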